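# The Optimal Budget–Lifetime Tradeoff for Online Multiclass Classification With Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A budgeted online kernel learner stores at most $B$ examples, called support elements. When one is removed, the learner tries to move its information to the others. We determine how much can be preserved in this way when the examples come from a fixed source. Suppose that no element is kept longer than $\tau\ge B$ rounds, that the class probabilities have bounded kernel norm, and that the kernel satisfies a standard capacity condition with exponent $\alpha\ge1$. Every bounded kernel satisfies it with $\alpha=1$. We prove that, up to logarithmic factors, the minimax long-run excess mistake probability is
$$B^{-\alpha/2}+(B^{\alpha}\tau)^{-\alpha/(3\alpha+2)}$$
for any number of classes. Hence a lifetime of $B^{1+\alpha/2}$ is necessary and sufficient to make full use of the budget. The upper bound is attained by a new algorithm that corrects its projection errors with passing examples. The lower bound covers all data-dependent removal strategies and all update rules based on kernel values. It implies that oldest removal and random removal are polynomially suboptimal for learners that store their mistakes.

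**INDEX TERMS** Budget, data retention, minimax rate, online multiclass classification, projection, removal strategy, reproducing kernel Hilbert space.

## I. INTRODUCTION

An online classifier predicts the label of each arriving instance and then learns from the correct label. With a kernel, its hypotheses are expansions over stored instances, called support elements (SEs). Their number grows with the stream unless a budget is imposed [2].

Wu, Lu, and Hang [1] proposed the budgeted multiclass passive-aggressive (BMPA) algorithm, in which all $m$ hypotheses share $B$ SEs. When the budget is exceeded, BMPA removes an SE and projects its contribution onto the remaining ones. Their mistake bound contains the accumulated projection error, for which no a priori bound is given. In their experiments this term dominates, and removing the oldest SE performs worst among three strategies. They leave streams from a fixed source to future work.

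Two questions arise from that study. How much knowledge can a model retain while its SEs are continually replaced? And does oldest removal suffer only from an imperfect update, or from a limit that no update can overcome?

We answer both by treating the *lifetime* $\tau$ of an SE as a second resource. Let $\alpha$ be the capacity exponent defined in Section III, and put
$$r(B,\tau)=B^{-\alpha/2}+(B^\alpha\tau)^{-\alpha/(3\alpha+2)}.\tag{1}$$
Our contributions are as follows, with logarithmic factors suppressed.

1) We give the corrected projection (CP) algorithm, whose mistake probability exceeds the Bayes error by at most $r(B,\tau)$. The bound does not depend on $m$.
2) We prove that no learner working with kernel values does better in the worst case. This holds even if it selects its SEs adaptively and remembers every label and kernel value it has seen.
3) We deduce that the critical lifetime is $B^{1+\alpha/2}$. Refitting on the last $\tau$ examples needs lifetime $B^{1+\alpha}$ for the same guarantee.
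4) We show that storing every mistake and removing the oldest or a random SE forces excess error $B^{-\alpha(\alpha+1)/(3\alpha+2)}$, although the budget permits $B^{-\alpha/2}$.

Section II discusses earlier work, and Section III defines the problem. Section IV presents CP, Section V states the main results, and Section VI concludes. Proofs are in the Appendix.

## II. RELATED WORK

### A. KERNEL-BASED LEARNING ON A BUDGET

Truncated NORMA [5] and the Forgetron [3] discard their oldest SEs, and the randomized budget Perceptron [4] discards a random one. The Projectron [6], BMPA [1], and Ahpatron [8] use projection. Tradeoffs between regret and the number of SEs on arbitrary sequences are studied in [7], [9], [10].

For a fixed source, kernel ridge regression on $n$ examples has squared error of order $n^{-\alpha/(\alpha+1)}$ [12]. Restricting it to $B$ sampled centers adds about $B^{-\alpha}$ [11]. Refitting this estimator periodically gives the best previous guarantee we know under both constraints. Cesa-Bianchi *et al.* [13] prove lower bounds for learners that see a limited number of kernel entries. In our problem the total number of entries is unlimited, and the obstruction comes from where they lie in the matrix.

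### B. DATA RETENTION AND DISTILLATION

Immorlica *et al.* [14] introduced learning with a deadline for deleting each example. For finite-dimensional mean estimation and linear regression, they show that selecting recent examples carefully can far outperform refitting. Their learner reads coordinates and stores only examples. Ours may store coefficients but sees only kernel values, and the dimension may be infinite.

Training a model on its predecessor's outputs is known as self-distillation. It has been analyzed for kernels on a fixed sample [15], with true labels mixed in [16], and for linear models on fresh inputs [17].

### C. ORIGINS OF THE TECHNIQUES

Besides label mixing, CP uses scale-by-scale defect correction from multigrid methods [18], spectral filters built from shifted linear systems [19], [20], preconditioning by a subsample [21], and iterate averaging [22]. The lower bound adapts the slow rotations behind the Mermin–Wagner theorem [23], whose statistical analogue for group synchronization appears in [24]. TABLE 1 compares the resulting guarantees.

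**TABLE 1.** Excess mistake probability, up to logarithmic factors.

| Method | Bound | Lifetime for reaching $B^{-\alpha/2}$ |
|---|---|---|
| Refitting [11] | $B^{-\alpha/2}+\tau^{-\alpha/(2\alpha+2)}$ | $B^{1+\alpha}$ |
| CP | at most $r(B,\tau)$ | $B^{1+\alpha/2}$ suffices |
| Any learner, worst case | at least $r(B,\tau)$ | $B^{1+\alpha/2}$ is necessary |

## III. PROBLEM SETTING

### A. BUDGET AND LIFETIME

Examples $(x_t,y_t)\in\mathcal X\times\{1,\dots,m\}$, $m\ge2$, are drawn independently from a fixed source. The kernel $k$ is measurable, satisfies $k(x,x)\le1$, and has a separable reproducing kernel Hilbert space $\mathcal H$.

A learner with *budget* $B$ holds a support index set $\mathcal I_t$ with $|\mathcal I_t|\le B$ and $\mathcal I_1=\emptyset$. On round $t$ it observes $k(x_t,x_i)$ for $i\in\mathcal I_t\cup\{t\}$, predicts $\hat y_t$, and receives $y_t$. It then chooses $\mathcal I_{t+1}\subseteq\mathcal I_t\cup\{t\}$. Its decisions may be randomized and may depend on all its past observations. It has no other access to the instances.

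We call it a *$(B,\tau)$-learner* if also $\mathcal I_t\subseteq[t-\tau,t-1]$ for all $t$. Throughout, $2\le B\le\tau$.

Let $p^s(x)=\Pr(y=s\mid x)$ and $p=(p^1,\dots,p^m)$. The excess mistake probability is
$$\mathcal E_t=\Pr(\hat y_t\ne y_t)-\mathbb E\big[1-\max_sp^s(x)\big].$$

### B. KERNELS AND SOURCES

Write $\phi(x)=k(x,\cdot)$ and $C=\mathbb E[\phi(x)\otimes\phi(x)]$. We assume that, for constants $\alpha,\kappa\ge1$ and every $\nu>0$, almost surely
$$\langle\phi(x),(C+\nu)^{-1}\phi(x)\rangle_{\mathcal H}\le d(\nu):=\kappa\nu^{-1/\alpha}.\tag{2}$$
This is the usual bound on the maximal degrees of freedom [25]. It always holds with $\alpha=\kappa=1$. For a Sobolev kernel of order $s>D/2$ on a cube in $\mathbb R^D$, with input density bounded below, it holds with $\alpha=2s/D$ (cf. [26]).

Let $L^2$ be the space of $\mathbb R^m$-valued functions of $(x,y)$ with norm $\|u\|^2=\mathbb E|u(x,y)|^2$. For a random element $u$ of $L^2$, put $[\![u]\!]=(\mathbb E\|u\|^2)^{1/2}$. The one-hot label $Y\in L^2$ has norm one. Operators on $\mathcal H$ act coordinatewise on $\mathcal H^m$, where $\|g\|_{\mathcal H}^2=\sum_s\|g^s\|_{\mathcal H}^2$.

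The integral operator $(\mathcal Tu)(x)=\mathbb E[k(x,x')u(x',y')]$ on $L^2$ has spectrum in $[0,1]$ and annihilates $Y-p$. We identify a bounded function $F(\xi)$ on $[0,1]$ with the operator $F(\mathcal T)$. The approximation error is
$$A(\lambda)=\inf_{g\in\mathcal H^m}\big\{\|g-p\|^2+\lambda\|g\|_{\mathcal H}^2\big\}=\big\langle p,\lambda(\lambda+\mathcal T)^{-1}p\big\rangle.\tag{3}$$

Let $\mathcal P(\alpha,\kappa,U)$ be the class of kernel–source pairs satisfying (2) and $\|p\|_{\mathcal H}\le U$. On this class $A(\lambda)\le\lambda U^2$. The letter $c$ denotes positive constants that depend only on the class parameters and may change from line to line.

## IV. CORRECTED PROJECTION ON A FIXED BUDGET

### A. THE COST OF A TRANSFER

We begin with an informal calculation. A dictionary of $B$ random SEs resolves the eigenvalues of $C$ above $\mu\approx B^{-\alpha}$. Projecting a unit-norm model supported near eigenvalue $\lambda>\mu$ onto a new dictionary causes squared error $\mu^2/\lambda$.

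Passing examples can measure the part of this error that lies in the $d(\lambda)$ leading directions. Using $\tau$ of them reduces that part to $(\mu^2/\lambda)d(\lambda)/\tau$. If the remaining errors are centered, a model carried through $L$ transfers has squared error about
$$\lambda+L\,\frac{\mu^2d(\lambda)}{\lambda\tau}+\frac{d(\lambda)}{L\tau}.$$
Optimizing $L$ and $\lambda$ gives $r(B,\tau)^2$.

Three difficulties must be overcome. The passing examples cannot all be stored. Projection errors are not centered. Errors left in the other directions feed back into later transfers. CP deals with them by correcting the model in stages.

### B. CORRECTED PROJECTION (CP) ALGORITHM

Let $J=\lceil c_0\log\tau\rceil$, where $c_0=c_0(\alpha,\kappa)$ is sufficiently large. Define
$$R=4J,\quad B_0=\lfloor B/J^3\rfloor,\quad M=\Big\lfloor\frac{\tau}{5JB_0}\Big\rfloor,\quad d(\mu)=\frac{B_0}{J^9},\quad\nu_0=J^3\mu.$$
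We assume $B_0\ge1$. The input parameter has the form $\lambda=2^{J_1}\nu_0\le1$ with an integer $J_1\ge1$. The cutoffs are
$$\nu_j=2^j\nu_0\quad(0\le j\le J_1),\qquad\nu_j=2^{(j-J_1)/J}\lambda\quad(J_1<j\le J).$$
Finally, set
$$q=\nu_0/\lambda,\qquad\sigma_j^2=J^6d(\nu_j)/\tau,\qquad\rho=J^6q^2\sigma_J^2,\qquad I=\lceil J/\rho\rceil.$$

Stage $j$ uses the filter
$$K_j(\xi)=\frac{\xi^R}{\xi^R+\nu_j^R}=\frac1R\sum_{z:\,z^R=-\nu_j^R}\frac{\xi}{\xi-z}.\tag{4}$$
Thus $K_ju$ is an average of ridge regressions with complex parameters. As an element of $\mathcal H^m$, it is the average over $z$ of $(C-z)^{-1}\mathbb E[u\phi]$.

The stream is cut into blocks of $B_0$ examples. Given a dictionary block, let $\hat C$ be the average of $\phi(x)\otimes\phi(x)$ over it, and let $P$ be the orthogonal projection onto its span in $\mathcal H$. To estimate $K_ju$, read $2M$ fresh blocks. For each $z$ in (4), start from $v_0=0$ and compute
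$$v_h=(\hat C-z)^{-1}\Big(\hat Cv_{h-1}+\frac1{B_0}\sum_{(x,y)\in\text{block }h}\big(u(x,y)-v_{h-1}(x)\big)\phi(x)\Big).\tag{5}$$
Let $\hat K_ju$ be the real part of the average of $v_h$ over all $z$ and $M<h\le2M$.

**Algorithm 1** One run of CP

1. Set $f_0=0$.
2. For generations $i=0,\dots,2I-1$:
   - Store the next block as the new dictionary.
   - Set $Z_i=(1-\rho)f_i+\rho Y$ and $w_0=0$.
   - For $j=1,\dots,J$, set $w_j=w_{j-1}+P\hat K_j\big[(1-2^{-j})Z_i-w_{j-1}\big]$.
   - Set $f_{i+1}=w_J$ and remove the previous dictionary.

A new run starts every $I$ generations. During each generation $i\ge I$ of a run, that run supplies the scores $\hat f_t(x)$, defined as the Euclidean projection of $f_i(x)$ onto the probability simplex. CP predicts a class with the largest score. Before any run reaches generation $I$, it predicts arbitrarily.

Call a dictionary *good* if
$$\|(C+\mu)^{-1/2}(\hat C-C)(C+\mu)^{-1/2}\|_{\rm op}\le1/(4R).\tag{6}$$
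For the analysis, define
$$H_j(\xi)=\frac{\nu_j}{\nu_j+\xi},\quad F_j(\xi)=\frac{\mu K_j(\xi)}{\xi},\quad\Pi_j=\prod_{l=j}^J(1-K_l),\quad\delta=2^{-J}+\sum_{j=1}^J2^{-j}\Pi_j,$$
with $F_j(0)=0$ and $\Pi_{J+1}=1$. The next two propositions describe one stage and one generation.

**Proposition 1:** Fix a good dictionary. There is a linear operator $L_j$ such that, for every fixed $u\in L^2$,
$$K_ju-P\hat K_ju=L_ju+\zeta,$$
where $\|L_ju\|\le\|F_ju\|+2\cdot4^{-J}\|H_ju\|$, $\mathbb E\zeta=0$, and $[\![\zeta]\!]\le\sigma_j\|H_ju\|$.

**Proposition 2:** Fix a good dictionary and a target $Z$, and let $e=\|H_0Z\|$. One generation returns
$$w_J=(1-\delta)Z-\sum_{j=1}^J\Pi_{j+1}\varepsilon_j,$$
where
$$\|\mathbb E\varepsilon_j\|\le7\cdot2^{-j}J^{-3}e,\qquad[\![\varepsilon_j-\mathbb E\varepsilon_j]\!]\le8J\sigma_je.$$

The bias of stage $j$ is proportional to $2^{-j}$. It survives only in directions that $\delta$ damps at a comparable rate. This prevents it from building up over the generations.

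### C. BUDGET MAINTENANCE

The operator $(\hat C-z)^{-1}$ preserves every subspace containing the dictionary span. Hence $v_h$ is supported on the dictionary and block $h$ alone. The average of the $Pv_h$ is accumulated on the dictionary.

A run therefore holds two dictionaries and at most two other blocks. At most two runs are active, so CP stores at most $8B_0\le B$ instances. A generation takes $(1+2JM)B_0\le\tau/2$ rounds, and a dictionary is kept for two generations. All steps use only kernel values, so CP is a $(B,\tau)$-learner.

With one eigendecomposition per dictionary, the amortized cost per round is $O(B^2+mB)$ arithmetic operations and $O(B)$ kernel evaluations.

## V. THEORETICAL ANALYSIS

The upper bound requires no assumption on the class probabilities.

**Theorem 1:** Assume (2). There is $c=c(\alpha,\kappa)$ such that the following holds with $\mathcal L=(c\log\tau)^c$. For any $\lambda\in[\mathcal LB^{-\alpha},1]$, run CP with $\lambda$ rounded down to the required form. Then for every $t\ge\mathcal L\tau^2B^{2\alpha}\lambda^{2+1/\alpha}$,
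$$\frac12\mathcal E_t^2\le\mathbb E\|\hat f_t-p\|^2\le cA(\lambda)+\frac{\mathcal L}{(B^\alpha\tau\lambda^{1+1/\alpha})^2}.$$

**Theorem 2:** For every $\alpha\ge1$, $m\ge2$, and $2\le B\le\tau$, there is a pair in $\mathcal P(\alpha,3,2)$ on which every $(B,\tau)$-learner satisfies, on every round,
$$\mathcal E_t\ge(c\log\tau)^{-c}\,r(B,\tau).$$

Together they determine the tradeoff.

**Theorem 3:** Fix $\alpha\ge1$, $\kappa\ge3$, and $U\ge2$. For all $m\ge2$ and $2\le B\le\tau$,
$$(c\log\tau)^{-c}\,r(B,\tau)\le\inf_{(B,\tau)\text{-learners}}\ \sup_{\mathcal P(\alpha,\kappa,U)}\ \limsup_{t\to\infty}\mathcal E_t\le(c\log\tau)^c\,r(B,\tau).$$
CP attains the upper bound for all $t\ge(c\log\tau)^c\,r(B,\tau)^{-2(\alpha+1)/\alpha}$.

The two terms of (1) agree at $\tau=B^{1+\alpha/2}$, which is therefore the critical lifetime. Since CP follows a fixed schedule, a data-dependent choice of SEs with the same budget and lifetime improves the worst-case error by at most logarithmic factors. The warm-up time matches, up to such factors, the sample size in the guarantee for unconstrained ridge regression at squared error $r(B,\tau)^2$.

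**Corollary 1:** Consider a learner with budget $B$ that stores every misclassified example, and possibly others. Suppose it removes an SE only to make room, and then removes the oldest one or a uniformly random one. Whatever its prediction and update rules, some pair in $\mathcal P(\alpha,3,2)$ forces
$$\liminf_{t\to\infty}\mathcal E_t\ge(c\log B)^{-c}B^{-\alpha(\alpha+1)/(3\alpha+2)}.$$

This covers the oldest-removal and random-removal versions of BMPA, as well as every modification of their coefficient updates. The exponent is strictly smaller than $\alpha/2$ for every $\alpha$.

*Remark 1:* The lower bound holds even if the learner knows the source. Its difficulty is to relate the current SEs to labeled examples removed long ago. The restriction to kernel values is therefore essential, and the bound does not apply to methods that compute explicit features.

*Remark 2:* The lower bound is a worst case over the class. For $\alpha=1$ it also holds for the Gaussian kernel in high dimension, with $U=3$ (Appendix D). We do not claim it for each individual kernel satisfying (2).

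## VI. CONCLUSION

For a fixed source, the budget and the lifetime of the SEs determine the minimax accuracy through (1). Correcting projections with passing examples preserves as much information as any kernel-based method can, up to logarithmic factors. Rapid replacement of SEs still has a polynomial cost, which disappears at lifetime $B^{1+\alpha/2}$.

The logarithmic factors in CP are large, and we have not evaluated it experimentally. It remains open whether a simpler update attains (1), and how long the greedy strategies of [1] keep their SEs.

## APPENDIX

### A. PROOF OF PROPOSITION 1

We first record facts used in Appendices A–C. For large $c_0$, the number $J$ exceeds any required constant and $2^J$ exceeds any required fixed power of $J\tau$. The definitions give
$$\mu\ge B^{-\alpha},\quad J_1<J,\quad M\ge2J,\quad MB_0\ge\frac{\tau}{10J},\quad\frac1\tau\le\sigma_j^2\le J^{-6},\quad\tau^{-2\alpha-1}\le\rho\le q^2.\tag{7}$$
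Also $2^{1/J}\le\nu_j/\nu_{j-1}\le2$ and $\nu_J\le2\lambda$.

*Projection.* If $v$ is orthogonal to the dictionary, then $\hat Cv=0$, so (6) gives $\langle v,Cv\rangle_{\mathcal H}\le\mu\|v\|_{\mathcal H}^2$. Thus $\|C^{1/2}(1-P)\|_{\rm op}\le\sqrt\mu$.

Put $\nu=\nu_j$ and $W=(C+\nu)^{1/2}$. Since $\|v\|=\|C^{1/2}v\|_{\mathcal H}$, all $v\in\mathcal H^m$ satisfy
$$\|Pv\|\le\|v\|+\sqrt\mu\|v\|_{\mathcal H}\le\sqrt2\|Wv\|_{\mathcal H},\qquad\|(1-P)Cv\|\le\mu\|v\|.\tag{8}$$
We have $K_ju=Cv$ for $v=C^{R-2}(C^R+\nu^R)^{-1}\mathbb E[u\phi]$, and $\mu v=F_ju$ in $L^2$. Hence
$$\|(1-P)K_ju\|\le\|F_ju\|.\tag{9}$$

*One pole.* Fix $z$. Its angle with the positive axis is at least $\pi/R$, so for $\xi\ge0$,
$$|\xi-z|\ge(\xi+\nu)\sin\frac{\pi}{2R}\ge\frac{\xi+\nu}R.$$
Let $\Delta=W^{-1}(\hat C-C)W^{-1}$ and $Q=W(\hat C-z)^{-1}W$. As $\nu\ge\mu$, (6) gives $\|\Delta\|_{\rm op}\le1/(4R)$. A Neumann series then gives $\|Q\|_{\rm op}\le4R/3$ and $\|Q\Delta\|_{\rm op}\le1/3$.

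Let $v^*=(C-z)^{-1}\mathbb E[u\phi]$, $g_h=W(v_h-v^*)$, and $\eta=\|H_ju\|$. Then
$$\|u-v^*\|\le R\eta,\qquad\|g_0\|_{\mathcal H}\le R\|u\|\le2R\eta/\mu\le2^J\eta.$$
By (5),
$$g_h=Q\Delta g_{h-1}+\chi_h,$$
where $\chi_h$ is $QW^{-1}$ applied to the conditionally centered block average of $(u-v_{h-1})\phi$. These are martingale differences. By (2),
$$\mathbb E\|\chi_h\|_{\mathcal H}^2\le\frac{4R^2d(\nu)}{B_0}\big(R^2\eta^2+\mathbb E\|g_{h-1}\|_{\mathcal H}^2\big).$$
The prefactor is at most $1/8$. Therefore $\mathbb E\|g_h\|_{\mathcal H}^2\le\frac14\mathbb E\|g_{h-1}\|_{\mathcal H}^2+R^2\eta^2/8$, which implies $\mathbb E\|g_h\|_{\mathcal H}^2\le(4^{J-h}+R^2)\eta^2$.

Let $\bar g$ be the average of $g_h$ over $M<h\le2M$. Its mean is linear in $u$ and has norm at most $3^{-M}2^J\eta\le4^{-J}\eta$. The coefficient of $\chi_h$ in $\bar g$ is a deterministic operator of norm at most $2M^{-1}3^{-(M-h)_+}$. Since $4^{J-h}9^{-(M-h)_+}\le1$, orthogonality gives
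$$\mathbb E\|\bar g-\mathbb E\bar g\|_{\mathcal H}^2\le\frac{cR^4d(\nu)}{MB_0}\eta^2\le\frac{\sigma_j^2\eta^2}2.$$

Averaging over $z$ and taking real parts preserve both bounds. The proposition follows from (8), (9), and
$$K_ju-P\hat K_ju=(1-P)K_ju-P(\hat K_ju-K_ju).\qquad\blacksquare$$

### B. PROOF OF PROPOSITION 2

The bounds $K_j\le\min(1,\xi/\nu_j)$ and $1-K_j\le\min(1,\nu_j/\xi)$, together with $\nu_0\le\nu_j\le2^j\nu_0$, give
$$1-K_j\le2H_j,\qquad H_0\le H_j\le2^jH_0,\qquad F_j\le2J^{-3}H_0.\tag{10}$$
Moreover, $K_j(1-K_{j-1})\le(\nu_{j-1}/\nu_j)^RK_{j-1}$, so
$$F_j(1-K_{j-1})\le F_{j-1}/16.\tag{11}$$

Put $r_j=(1-2^{-j})Z-w_j$, $u_j=r_{j-1}+2^{-j}Z$, and $\varepsilon_j=K_ju_j-P\hat K_ju_j$. Then $r_0=0$ and
$$r_j=(1-K_j)u_j+\varepsilon_j.$$
Unrolling this recursion gives the formula for $w_J$. Proposition 1, applied conditionally on earlier stages, gives $\varepsilon_j=L_ju_j+\zeta_j$.

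*Size of the defects.* Let $X_j=[\![r_{j-1}]\!]+e$. By (7), (10), and Proposition 1,
$$[\![H_ju_j]\!]\le X_j,\qquad[\![\varepsilon_j]\!]\le X_j/J,\qquad X_{j+1}\le(1+1/J)X_j+2e.$$
Since $X_1=e$, we obtain $[\![H_ju_j]\!]\le6Je$ for all $j\le J$.

We next use the identity
$$F_ju_j=2^{-j}F_jZ+F_j(1-K_{j-1})u_{j-1}+F_j\varepsilon_{j-1},\tag{12}$$
whose last two terms are absent for $j=1$.

*Means.* Let $a_j=\|F_j\mathbb Eu_j\|$. Then
$$\|\mathbb E\varepsilon_j\|\le a_j+12J4^{-J}e\le a_j+2^{-J}J^{-3}e.$$
By (10)–(12), $a_j\le3\cdot2^{-j}J^{-3}e+a_{j-1}/4$, with $a_0=0$. Induction gives $a_j\le6\cdot2^{-j}J^{-3}e$, proving the first bound.

*Fluctuations.* Let $\tilde a_j=[\![F_j(u_j-\mathbb Eu_j)]\!]$, so that $\tilde a_1=0$. Then
$$[\![\varepsilon_j-\mathbb E\varepsilon_j]\!]\le\tilde a_j+6J(2\cdot4^{-J}+\sigma_j)e\le\tilde a_j+7J\sigma_je.$$
Centering (12) gives $\tilde a_j\le\tilde a_{j-1}/4+14J^{-2}\sigma_{j-1}e$. As $\sigma_{j-1}\le\sqrt2\sigma_j$, induction gives $\tilde a_j\le J\sigma_je$. This proves the second bound. $\blacksquare$

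### C. PROOF OF THEOREM 1

*Good dictionaries.* We use the following consequence of the operator Bernstein inequality [27]. Suppose $v_1,\dots,v_n$ are i.i.d. in a separable Hilbert space, $\|v_i\|^2\le d$ with $d\ge1$, and $\|\mathbb E[v_i\otimes v_i]\|_{\rm op}\le1$. Then, for $0<\epsilon\le1$ and an absolute constant $c$,
$$\Pr\Big(\Big\|\frac1n\sum_iv_i\otimes v_i-\mathbb E[v_1\otimes v_1]\Big\|_{\rm op}>\epsilon\Big)\le cd\exp\Big(-\frac{n\epsilon^2}{cd}\Big).$$
Apply it to $(C+\mu)^{-1/2}\phi(x)$. By (7), $2I\le2^J$. So some dictionary of a run fails (6) with probability at most $c2^J\tau\exp(-J^7/c)\le\rho^2$. On that event the squared error of the scores is at most 2.

From now on, condition on the dictionaries of the run and assume they are good. The other blocks remain i.i.d.

*The damping function.* We have $0\le\delta\le1$, $\delta(0)=1$, and the following properties.

(a) For $1\le j\le J$, $\Pi_{j+1}\le2^{j+1}\delta$. This is immediate from the definition.

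(b) For $\xi\le\lambda/2$, $H_0\le8\delta$. To see this, take the least $j\ge1$ with $\nu_j\ge2\xi$. Then $j\le J_1$ and $\nu_j\le\max(2\nu_0,4\xi)$, so $2^{-j}\ge H_0/4$. Also $\Pi_j\ge1-J2^{-R}\ge1/2$.

(c) For $\xi>\lambda/2$, $\sigma_j^2\Pi_{j+1}^2\le8\sigma_J^2$. Indeed, $\Pi_{j+1}\le\min(1,8\nu_j/\nu_J)$ there, and $\sigma_j^2\le(\nu_J/\nu_j)\sigma_J^2$.

(d) For $\xi\ge4\lambda$, $\delta\le2^{-J}+(1-K_J)\le2^{1-J}$.

*Accumulated error.* Put $G=(1-\rho)(1-\delta)$ and $\psi_i=\rho(1-\delta)\sum_{h<i}G^h$. Then $0\le\psi_i\le\min(1,\rho/\delta)$. Because $\delta(0)=1$, we have $(1-\delta)Y=(1-\delta)p$. Proposition 2 yields
$$f_i-\psi_ip=-\sum_{j=1}^J\sum_{h<i}G^h\Pi_{j+1}\varepsilon_{i-1-h,j},\tag{13}$$
where $\varepsilon_{i,j}$ is the error of stage $j$ in generation $i$.

Let $e_*=\max_{i\le2I}[\![H_0Z_i]\!]$, which is finite by Proposition 2. Let $\omega=\max(H_0,q)\le1$. For $\xi\le\lambda/2$ we have $\omega=H_0$, and for $\xi>\lambda/2$ we have $\omega\le2q$. Split each $\varepsilon_{i,j}$ into its conditional mean given earlier generations and a centered part.

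By (a), $G^h\Pi_{j+1}\le2^{j+1}\delta(1-\delta)^h\le2^{j+1}/(h+1)$. Also $\sum_{h<2I}(h+1)^{-1}\le J$. The conditional means therefore contribute to $[\![\omega(f_i-\psi_ip)]\!]$ at most
$$\sum_{j=1}^J2^{j+1}J\cdot7\cdot2^{-j}J^{-3}e_*=14e_*/J.$$

For fixed $j$, the centered parts are orthogonal across generations. By (b) and (c),
$$\sigma_j^2\sup_\xi(\omega G^h\Pi_{j+1})^2\le\frac{8\sigma_j^2}{h+1}+32q^2\sigma_J^2(1-\rho)^h.$$
Their contribution thus has second moment at most
$$64J^2e_*^2\big(8J\sigma_j^2+32q^2\sigma_J^2/\rho\big)\le cJ^{-3}e_*^2.$$
Summing the square roots over $j$ gives
$$[\![\omega(f_i-\psi_ip)]\!]\le(14J^{-1}+cJ^{-1/2})e_*\le e_*/2.\tag{14}$$

*Bounding $e_*$.* For $\xi\le\lambda/2$, (b) gives $H_0\psi_i\le8\rho\le8q$. For larger $\xi$, $H_0\psi_i\le q\lambda/\xi$. So $H_0\psi_i\le12q\lambda/(\lambda+\xi)$ everywhere. By (3), (14), and the definition of $Z_i$,
$$e_*\le12q\sqrt{A(\lambda)}+e_*/2+\rho.$$
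Since $\omega\ge q$, (14) now gives
$$[\![f_i-\psi_ip]\!]\le12\sqrt{A(\lambda)}+\rho/q.$$

*Bias.* The recursion $1-\psi_{i+1}=\delta+G(1-\psi_i)$ gives $1-\psi_i\le\delta/\rho+(1-\rho)^i$. For $i\ge I$ and $\xi\ge4\lambda$, this is at most $\lambda$ by (d) and (7). Hence $1-\psi_i\le5\lambda/(\lambda+\xi)$ on $[0,1]$, and $\|p-\psi_ip\|\le5\sqrt{A(\lambda)}$.

*Conclusion.* Projection onto the simplex cannot increase the distance to $p(x)$. Including the failure event, we obtain
$$\mathbb E\|\hat f_t-p\|^2\le cA(\lambda)+c(\rho/q)^2,\qquad\frac\rho q\le\frac{J^{15}\mu\,d(\lambda)}{\lambda\tau}.$$
Here $B^{-\alpha}\le\mu\le cJ^{12\alpha}B^{-\alpha}$. The warm-up takes at most $I\tau\le cJ\tau^2B^{2\alpha}\lambda^{2+1/\alpha}$ rounds. Rounding $\lambda$ changes only constants.

Finally, $\hat f_t$ is independent of $(x_t,y_t)$, and
$$\max_sp^s(x_t)-p^{\hat y_t}(x_t)\le\sqrt2\,|\hat f_t(x_t)-p(x_t)|.$$
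Jensen's inequality gives the bound on $\mathcal E_t$. $\blacksquare$

### D. PROOF OF THEOREM 2

For integers $D,n\ge3$, let $x=(a,b)$, where $a$ and $b$ are independent uniform unit vectors in $\mathbb R^D$ and $\mathbb R^n$. Set
$$k(x,x')=\tfrac13\big(1+D^{1-\alpha}\langle a,a'\rangle+n^{1-\alpha}\langle b,b'\rangle\big),$$
$$p^1=\tfrac12+\beta a_1,\qquad p^2=\tfrac12-\beta a_1,\qquad\beta=\tfrac14D^{(1-\alpha)/2}.$$
The other classes have probability zero. Then $\|p\|_{\mathcal H}^2=15/8$. The left side of (2) equals $\sum_{l=1,D,n}l/(1+3\nu l^\alpha)\le3\nu^{-1/\alpha}$. So this pair belongs to $\mathcal P(\alpha,3,2)$.

Observing $k(x_i,x_j)$ is equivalent to observing
$$g_{ij}=\langle b_i,b_j\rangle+\gamma\langle a_i,a_j\rangle,\qquad\gamma=(n/D)^{\alpha-1}.$$
For $\alpha=1$, the same is true of the Gaussian kernel $\exp(-|x_i-x_j|^2/2)=\exp(g_{ij}-2)$. Its power series gives $\|p\|_{\mathcal H}^2<5$, which justifies Remark 2.

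**Lemma 1:** Let $N\ge1$ be an integer, $\ell\ge600\log(8(N+\tau))$, and $n=\lceil B\ell\rceil$. Put $\Xi=\ell(n/D)^\alpha\min(1,\tau/N)$, and assume
$$N\le2D^{1+\alpha},\qquad\Xi^2(N+D)\le2D.\tag{15}$$
Fix a round $t$ and a learner with budget $B$. Suppose that, with probability at least $7/8$, it holds no SE older than $\tau$ on any round in $(t-N,t]$. Then $\mathcal E_t\ge cD^{-\alpha/2}$.

*Proof:* We show that the learner cannot reliably determine the sign of $a_{t,1}$.

*Step 1: A slow rotation.* The source and the observations are invariant under orthogonal maps of $a$ that fix its first coordinate. Given $a_{t,1}=\sin\theta$, we may therefore take $a_t=(\sin\theta,\cos\theta,0,\dots,0)$. Denote this conditional law by $\Pr_\theta$, and restrict to $|\theta|\le1/16$.

Let $O(\theta)$ be the rotation of the first two coordinates that takes $(0,1)$ to $(\sin\theta,\cos\theta)$. Put
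$$w_i=(1-(t-i)/N)_+,\qquad\tilde a_i=O(-w_i\theta)a_i.$$
Then $\tilde a_t$ does not depend on $\theta$.

Consider an enlarged transcript that starts with the learner's random seed. On each round $i<t$ it records $(\tilde a_i,y_i)$ and then $(g_{ij})_{j\in\mathcal I_i}$. On round $t$ it records only the latter vector. Call the rounds in $(t-N,t]$ *active*. Before them, the law of the transcript does not depend on $\theta$.

The kernel value of any two stored instances was observed when the later one arrived. So the transcript determines, for each $\theta$, the matrix
$$\Gamma_i(\theta)=\big[g_{jl}-\gamma\langle O(w_j\theta)\tilde a_j,O(w_l\theta)\tilde a_l\rangle\big]_{j,l\in\mathcal I_i}.$$
Under $\Pr_\theta$, this is the Gram matrix of the stored vectors $b_j$. Writing $a_j=O(w_j\theta)\tilde a_j$, we have
$$\partial_\theta\langle a_j,a_l\rangle=(w_j-w_l)(a_{j,2}a_{l,1}-a_{j,1}a_{l,2}).\tag{16}$$
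In particular, $\dot\Gamma_i=\partial_\theta\Gamma_i$ has rank at most four.

*Step 2: Stopping.* On an active round $i$, stop the transcript before the kernel values are recorded if any of the following holds:

(i) some SE is older than $\tau$;

(ii) $\tilde a_{j,1}^2+\tilde a_{j,2}^2>\ell/D$ for some $j\in(\mathcal I_i\cup\{i\})\setminus\{t\}$;

(iii) $\Gamma_i(0)$ has an eigenvalue below $3/8$.

This rule does not depend on $\theta$. If (i) and (ii) fail, then (15) and (16) give
$$\|\dot\Gamma_i\|_{\rm op}\le B\gamma(\ell/D)\min(1,\tau/N)\le\Xi\le2.$$
Hence $\|\Gamma_i(\theta)-\Gamma_i(0)\|_{\rm op}\le1/8$. On a round that is not stopped, all eigenvalues of $\Gamma_i(\theta)$ are thus at least $1/4$ for every allowed $\theta$. If (iii) alone holds, the true Gram matrix has an eigenvalue below $1/2$.

Event (i) occurs with probability at most $1/8$ under every $\Pr_\theta$, since the sets $\mathcal I_i$, $i\le t$, do not depend on $x_t$. Outside this event, only the last $N+\tau$ examples are involved. Each violates the bound in (ii) with probability at most $(1-\ell/D)_+^{(D-2)/2}\le\exp(-\ell/6)$.

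For (iii), recall that the singular values of a standard Gaussian $n\times h$ matrix lie in $\sqrt n\pm(\sqrt h+u)$ except with probability $2\exp(-u^2/2)$ [28]. Take $h\le B$ and $u=\sqrt n/12\ge\sqrt h$, and normalize the columns. The resulting Gram matrix has least eigenvalue at least $(5/7)^2>1/2$ except with probability $2\exp(-n/288)$.

A union bound over all subsets covers any adaptive selection of SEs. The probability of stopping is therefore at most
$$\tfrac18+(N+\tau)\exp(-\ell/6)+2(N+\tau+1)^B\exp(-n/288)\le\tfrac14.$$

*Step 3: Information in the stopped transcript.* The density of $(\tilde a_i,y_i)$ is $\frac12\pm\beta(O(w_i\theta)\tilde a_i)_1$. Its Fisher information is at most $8\beta^2/D\le D^{-\alpha}$.

Now consider the kernel values on an active round that is not stopped. Write $h=|\mathcal I_i|$, $\Gamma=\Gamma_i(\theta)$, and $\mathbf m=(\gamma\langle a_i,a_j\rangle)_{j\in\mathcal I_i}$. The vector $b_i$ is independent of everything recorded so far. Hence the observed vector $\mathbf g$ has the conditional law of $\mathbf m+\Gamma^{1/2}\mathbf z$, where $\mathbf z$ consists of $h$ coordinates of a uniform unit vector in $\mathbb R^n$. Up to a constant independent of $\theta$, its density is
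$$\det(\Gamma)^{-1/2}\big(1-(\mathbf g-\mathbf m)^\top\Gamma^{-1}(\mathbf g-\mathbf m)\big)_+^{(n-h-2)/2}.$$
This density has bounded support and is continuously differentiable in $\theta$. Its score is therefore centered. Apart from a term not involving $\mathbf z$, the score is
$$\frac{n-h-2}{1-|\mathbf z|^2}\Big(\mathbf z^\top\Gamma^{-1/2}\dot{\mathbf m}+\tfrac12\mathbf z^\top\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\mathbf z\Big).$$

The variable $1-|\mathbf z|^2$ has the $\mathrm{Beta}((n-h)/2,h/2)$ distribution, so $\mathbb E(1-|\mathbf z|^2)^{-4}\le c$. For a unit vector $v$, we have $\mathbb E\langle v,\mathbf z\rangle^4\le c/n^2$ and $\mathbb E\langle v,\mathbf z\rangle^8\le c/n^4$. By Cauchy–Schwarz, $\|\Gamma^{-1}\|_{\rm op}\le4$, and the rank bound, the conditional Fisher information is at most
$$c\big(n|\dot{\mathbf m}|^2+\|\dot\Gamma\|_{\rm op}^2\big).$$
By (16), this is at most $c\Xi^2$ for $i<t$, and at most $c\Xi^2D$ for $i=t$.

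The conditional scores are martingale differences. The total Fisher information is thus at most
$$c\big(ND^{-\alpha}+\Xi^2(N+D)\big)\le cD.$$

*Step 4: Testing the sign.* Integrate the derivative of the transcript density from $-\theta$ to $\theta$ and apply Cauchy–Schwarz. The two stopped transcripts have total variation distance at most $c|\theta|\sqrt D$.

For a small absolute constant $c_1$, the condition $0<\sin\theta\le c_1/\sqrt D$ ensures that $\theta\le1/16$ and that this distance is at most $1/4$. Adding the stopping probability gives
$$\Pr\nolimits_\theta(\hat y_t=1)\le\Pr\nolimits_{-\theta}(\hat y_t=1)+\tfrac12.$$
The two signs are equally likely. So, given such a value of $|a_{t,1}|$, the learner misses the Bayes class with probability at least $1/4$. Each miss costs at least $2\beta|a_{t,1}|$.

The density of $\sqrt D\,a_{t,1}$ is bounded below on $[-1,1]$ by an absolute positive constant. Consequently,
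$$\mathcal E_t\ge\frac\beta2\,\mathbb E\Big[|a_{t,1}|\,\mathbb I\big(|a_{t,1}|\le c_1/\sqrt D\big)\Big]\ge\frac{c\beta}{\sqrt D}\ge cD^{-\alpha/2}.\qquad\blacksquare$$

To prove Theorem 2, take $\ell=c_2\log\tau$ and $n=\lceil B\ell\rceil$, and consider two choices.

1) Let $N=1$ and $D=\lceil\ell n\rceil$. Then $\Xi\le1$, so (15) holds. Lemma 1 gives $\mathcal E_t\ge c(\ell^2B)^{-\alpha/2}$.

2) Let $D=\lceil(\ell n^\alpha\tau)^{2/(3\alpha+2)}\rceil$ and $N=\lceil D^{1+\alpha}\rceil$. Then
$$\Xi^2(N+D)\le\frac{2\ell^2n^{2\alpha}\tau^2}{D^{2\alpha}N}\le2D.$$
Lemma 1 gives $\mathcal E_t\ge c(\ell^{1+\alpha}B^\alpha\tau)^{-\alpha/(3\alpha+2)}$.

In both cases $\log(8(N+\tau))\le c\log(\ell\tau)$, so the condition on $\ell$ holds for large $c_2=c_2(\alpha)$. Choosing the source with the larger bound proves the theorem. $\blacksquare$

### E. PROOFS OF THEOREM 3 AND COROLLARY 1

*Theorem 3.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with
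$$\tau'=\min(\tau,\lfloor B^{1+\alpha/2}\rfloor),\qquad\lambda=\mathcal L(B^\alpha\tau')^{-2\alpha/(3\alpha+2)}.$$
Then $\mathcal LB^{-\alpha}\le\lambda\le c\mathcal L\,r(B,\tau)^2$. If $\lambda>1$, the claim follows from $\mathcal E_t\le1$. Otherwise $A(\lambda)\le U^2\lambda$, and the second term in Theorem 1 is at most $\lambda$. The warm-up time is at most $\mathcal L^c\lambda^{-1-1/\alpha}$. $\blacksquare$

*Corollary 1.* Use the second source of Appendix D with $\tau=\lceil c_3B\log B\rceil$. Then $N\le\tau^c$, with $c$ independent of $c_3$. Every class probability is at most $3/4$, so each round is a mistake with conditional probability at least $1/4$.

Under oldest removal, an SE older than $\tau$ can be present only if the preceding $\tau$ rounds contained fewer than $B$ mistakes. For large $c_3$, Azuma's inequality bounds the probability of this by $\exp(-\tau/128)$.

Under random removal, the budget eventually fills almost surely and then stays full. From then on, each stored SE is removed with conditional probability at least $1/(4B)$ per round. The probability of an SE older than $\tau$ on round $i$ is therefore at most $B\exp(-\tau/(4B))+o(1)$ as $i\to\infty$.

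For large $c_3$, a union bound over the $N$ active rounds verifies the hypothesis of Lemma 1 for all large $t$. Substituting $\tau$ into the second bound of Appendix D proves the corollary. $\blacksquare$
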